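# Dice Is $T^{1/2}$, Jaccard Is $T^{2/3}$: Bandit Learning of Set Similarities

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that is told the Dice score of its predicted set also knows the Jaccard score, since each determines the other. We prove that the two objectives are nevertheless learned at different rates from this feedback. Take $s$ labels, $T$ rounds, and a hypothesis class of log-cardinality $\lambda$, with $\log s\lesssim\lambda\le T\le\lambda\,\mathrm{poly}(s)$. Up to logarithmic factors, the minimax regrets are

$$R_{\mathrm{Dice}}\asymp\min\{\lambda^{1/3}T^{2/3},\sqrt{s\lambda T}\},\qquad R_{\mathrm{Jac}}\asymp\lambda^{1/3}T^{2/3}.$$

The lower bounds cover all algorithms and hold for i.i.d. data, even when the whole confusion matrix is revealed. Without contexts, a Jaccard regret bound $C(s)T^\beta$ with $\beta<2/3$ forces $C(s)=2^{\Omega(s)}$, while $\beta=2/3$ is attained with $C(s)=O((s\log s)^{1/3})$. The upper bound uses one hit-or-miss bit to estimate the Jaccard scores of all $2^s$ reports, without bias and with variance $O(\log s)$. The lower bound uses an outcome law with exponentially many tied Bayes reports, under which good reports receive noisy feedback and informative reports are costly. We also prove a dichotomy: a smooth transform of Dice with positive derivative admits regret $\mathrm{poly}(s)T^\beta$ for some $\beta<2/3$ if and only if it is a polynomial.

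## 1 Introduction

Predicted label sets and segmentation masks are commonly graded by the Dice score $D=2|A\cap B|/(|A|+|B|)$ or by the Jaccard score $J=|A\cap B|/|A\cup B|$. Here $A$ is the outcome and $B$ is the report. On every pair,

$$J=\frac{D}{2-D}=\sum_{j\ge1}(D/2)^j. \tag{1}$$

Is one of these objectives harder to learn than the other?

Convex calibration gives a first answer. For $s$ labels, an exactly calibrated convex surrogate needs $\Theta(s^2)$ coordinates for Dice (Zhang et al., 2020; Zhang, 2026a) and $\Theta(2^s)$ for Jaccard (Dewasurendra, 2026; Zhang, 2026b). That separation concerns one family of methods at zero tolerance. At tolerance $\epsilon$, $O(s/\epsilon^2)$ coordinates suffice for Jaccard (Zhang, 2026b). When outcomes are fully observed, the usual finite-class learning bounds apply equally to both scores. These results leave open whether the contrast imposes a statistical cost on every learner.

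We show that it does when the learner receives only the score of its own prediction. By (1), the Dice learner and the Jaccard learner then have identical actions and equivalent observations. They differ only in what they average. For a class of log-cardinality $\lambda$, and $T/\lambda$ polynomial in $s$, we prove

$$R_{\mathrm{Dice}}=\widetilde\Theta\big(\min\{\lambda^{1/3}T^{2/3},\sqrt{s\lambda T}\}\big),\qquad R_{\mathrm{Jac}}=\widetilde\Theta\big(\lambda^{1/3}T^{2/3}\big). \tag{2}$$

Dice leaves the two-thirds regime once $T/\lambda$ exceeds $s^3$. Jaccard remains in it at every polynomial horizon, and keeps the exponent $2/3-o(1)$ at every subexponential one. Theorem 7 also determines the order of this correction.

The upper bound is nearly independent of the number of labels, although the Jaccard matrix has rank $2^s$. It comes from a one-query form of min-wise hashing (Broder, 1997). The learner submits a random set and records only whether it meets the outcome. Suitably reweighted, this bit estimates the score of every report.

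The lower bound must show that no learner can avoid paying for such probes. Its starting point is the idea of an exponentially large tied Bayes face, which we take from Dewasurendra (2026) and Zhang (2026b). We build a different face, on which a latent variable adds noise of order $s$ to the observed intersection size. A hidden perturbation of degree $k$ then breaks the ties by $\epsilon$. Reports far from the face reveal information of order at most $\epsilon^2$ per round and incur constant regret. Reports near the face reveal roughly $s^k$ times less. Every $k$ is available because the series (1) does not terminate. For Dice, only $k=1$ is available.

The same argument applies to every smooth transform of Dice with positive derivative. Polynomial transforms eventually reach a square-root rate with polynomial dependence on $s$, and all others face the two-thirds barrier. The closest precedent is the polynomial dichotomy of Chen et al. (2021), whose model and rates are different. Section 7 compares the two.

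## 2 Setting and Minimax Regret

Fix $s\ge2$ and let $\mathcal Y=2^{[s]}$. Set $D(\varnothing,\varnothing)=1$. A *transform* is a function $g\in C^\infty[0,1]$ with $g(0)=0$, $g(1)=1$ and $g'>0$ on $[0,1]$. Its degree $d$ is its polynomial degree, or $\infty$ if it is not a polynomial. The associated score is $S_g=g\circ D$. Dice has $g(u)=u$ and Jaccard has $g(u)=u/(2-u)$.

The learner knows $T$ and a finite class $\mathcal H$ of maps from contexts to $\mathcal Y$. An adversary fixes contexts and outcomes $(X_t,A_t)_{t\le T}$. In round $t$, the learner sees $X_t$, chooses any $B_t\in\mathcal Y$, possibly at random, and observes $S_g(A_t,B_t)$. Its regret is

$$\max_{h\in\mathcal H}\sum_{t\le T}S_g(A_t,h(X_t))-\mathbb E\sum_{t\le T}S_g(A_t,B_t). \tag{3}$$

For $\lambda\ge1$, let $R_g(s,T,\lambda)$ be the supremum of the minimax regret over classes with $\ln|\mathcal H|\le\lambda$. Let $R_g(s,T)$ be the minimax regret without contexts, against all $2^s$ constant reports.

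Our lower bounds hold in an easier model. The data are i.i.d., the class contains a Bayes predictor, and the learner observes both $|A_t\cap B_t|$ and $|A_t|$. A lower bound on expected regret against the Bayes predictor in that model is also a lower bound on the minimax value of (3).

Positive constants $c,C$ may change between lines and depend only on $g$, unless stated otherwise.

We use two general tools. First, if finitely many vectors $f(B)$ span $\mathbb R^r$, some distribution $\varpi$ on them satisfies

$$f(B)^\top(\mathbb E_\varpi ff^\top)^{-1}f(B)\le r\quad\text{for every }B \tag{4}$$

(Kiefer and Wolfowitz, 1960). Second, for real numbers $G_t(h)$ and $\eta>0$, the exponential weights $\pi_t(h)\propto\exp\sum_{t'<t}\min\{1,\eta G_{t'}(h)\}$ satisfy, for every $h\in\mathcal H$,

$$\sum_t\big(G_t(h)-\langle\pi_t,G_t\rangle\big)\le\frac\lambda\eta+\eta\sum_t\Big(\langle\pi_t,G_t^2\rangle+G_t(h)^2\,\mathbf 1\{\eta G_t(h)>1\}\Big). \tag{5}$$

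This follows by tracking the logarithm of the total weight, using $e^{\min\{1,z\}}\le1+z+z^2$ and $\min\{1,z\}\ge z-z^2\mathbf 1\{z>1\}$ for all real $z$.

## 3 One-Bit Estimation

A *probe* is a random report $Z$. Its score reveals the bit $\mathbf 1\{A\cap Z=\varnothing\}$, which equals one exactly when $Z$ is empty or the score is zero. A *one-bit estimate* for a report $B$ is a real function of $B$, this bit, and the randomness used to draw $Z$.

**Lemma 1 (Universal probe).** *There is a probe, depending only on $s$, with the following property. For every $j\ge1$ and every report $B$, there is a one-bit estimate that has, for every $A$, mean $(D(A,B)/2)^j$ and $L^2$ norm at most $C(3/4)^j\sqrt{\ln s}$.*

*Proof.* First let $B\ne\varnothing$. Write $a=|A|$, $b=|B|$, $i=|A\cap B|$ and $\rho=4/3$. For complex $\zeta$ with $|\zeta|=\rho$,

$$\sum_{j\ge1}\zeta^{j-1}(D/2)^j=\frac{i}{a+b-\zeta i}=\int_0^\infty i\,e^{\zeta\tau i}e^{-\tau(a+b)}\,d\tau. \tag{6}$$

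Draw $\tau>0$ from the density

$$\nu(\tau)=\frac{1}{\Lambda\,\tau(1+\tau)(1+(s\tau)^{-1/2})}.$$

Splitting the normalizing integral at $1/s$ and $1$ gives $\Lambda\le3+\ln s$. Put each label in $Z$ independently with probability $1-e^{-\tau}$.

Given $\tau$, the variables $\xi_l=1-\mathbf 1\{l\in Z\}/(1-e^{-\tau})$ are independent and centered, with variance $1/(e^\tau-1)$. Their products $\xi_S=\prod_{l\in S}\xi_l$ satisfy

$$\mathbb E[\mathbf 1\{A\cap Z=\varnothing\}\,\xi_S\mid\tau]=e^{-\tau a}\,\mathbf 1\{S\subseteq A\}.$$

Define

$$W=e^{-\tau b}\sum_{\varnothing\ne S\subseteq B}|S|\,e^{\zeta\tau}(e^{\zeta\tau}-1)^{|S|-1}\xi_S. \tag{7}$$

By the binomial theorem, the conditional mean of $\mathbf 1\{A\cap Z=\varnothing\}W$ is the integrand in (6).

Put $y=e^{\rho^2\tau}-1$. Cauchy–Schwarz applied to the exponential series gives $|e^{\zeta\tau}-1|^2\le(e^\tau-1)y$. The $\xi_S$ are orthogonal, so

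$$\mathbb E[|W|^2\mid\tau]\le\frac{e^{-2\tau b+2\rho\tau}}{e^\tau-1}\sum_{j\ge1}\binom bj j^2y^{j-1}\le b(1+2b\tau)\Big(1+\frac1\tau\Big)e^{-2\tau b/9}. \tag{8}$$

For the last step, the sum equals $b(1+y)^{b-1}\big(1+\frac{(b-1)y}{1+y}\big)$. We then use $\frac y{1+y}\le2\tau$, $2\rho-\rho^2\le1$, and $\frac{e^\tau}{e^\tau-1}\le1+\frac1\tau$.

Substitute $u=b\tau$ and use $1\le b\le s$. The second moment of $\mathbf 1\{A\cap Z=\varnothing\}W/\nu(\tau)$ is at most

$$\Lambda\int_0^\infty(1+2u)(1+u)^2(1+u^{-1/2})e^{-2u/9}\,du\le C\ln s,$$

and its mean is (6). Multiply it by $\zeta^{1-j}$, average over the circle $|\zeta|=\rho$, and take the real part. This extracts $(D/2)^j$, and Minkowski's inequality gives the norm bound.

For $B=\varnothing$, the target is $2^{-j}\mathbf 1\{A=\varnothing\}$, which the probe $Z=[s]$ reveals. Choose between the two probes by a fair coin. Double the estimate when the relevant probe is chosen, and return zero otherwise. □

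The next bound combines probing with linear bandit exploration in the style of Bubeck et al. (2012).

**Proposition 2 (Low rank plus probes).** *Let $g=g_0+g_1$ with $|g_0|\le1$. Suppose the matrix $g_0\circ D$ is entrywise within $1/T$ of a matrix of rank at most $r$, where $r\ge1$. Suppose also that a single probe gives unbiased one-bit estimates of $g_1(D(A,B))$ with second moment at most $v$, for all $A,B$. Then*

$$R_g(s,T,\lambda)\le11\big(\sqrt{r\lambda T}+(v\lambda)^{1/3}T^{2/3}\big). \tag{9}$$

*Proof.* Put $\gamma=(r\lambda/T)^{1/2}+(v\lambda/T)^{1/3}$ and $\eta=\lambda/(\gamma T)$. Regret is at most $T$, so assume $\gamma\le1/4$. Write the approximating matrix as $\langle\theta_A,f(B)\rangle$, where the features span a space of dimension between $1$ and $r$.

In each round, probe with probability $\gamma$ and draw a report from the design $\varpi$ in (4) with probability $\gamma$. Otherwise report $h(X_t)$ with $h\sim\pi_t$. Conditional on the past, let

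$$V_t=\mathbb E\big[f(B_t)f(B_t)^\top\mathbf 1\{\text{no probe}\}\big].$$

On a probe round, let $G_t(h)$ be the one-bit estimate for $h(X_t)$ divided by $\gamma$. On other rounds, let

$$G_t(h)=f(h(X_t))^\top V_t^{-1}f(B_t)\,g_0(D(A_t,B_t)).$$

The learner can compute this because $g$ is invertible.

By (4), $|f(B)^\top V_t^{-1}f(B')|\le r/\gamma$ for all $B,B'$. Hence $G_t(h)$ estimates $S_g(A_t,h(X_t))$ with bias at most $2r/(\gamma T)$. Since $\eta r/\gamma\le1$, the indicator in (5) can be nonzero only on probe rounds. These rounds contribute at most $v/\gamma$ in expectation to each quadratic term. The other rounds contribute at most $r/(1-2\gamma)\le2r$ to $\mathbb E\langle\pi_t,G_t^2\rangle$. The regret is therefore at most

$$2\gamma T+\frac{4r}\gamma+\frac\lambda\eta+\eta T\Big(2r+\frac{2v}\gamma\Big)\le11\gamma T.\qquad\square$$

Take $g_0=0$ and sum Lemma 1 along (1). Together with the trivial bound $T$, this gives, for all parameters,

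$$R_{\mathrm{Jac}}(s,T,\lambda)\le C(\lambda\ln s)^{1/3}T^{2/3}. \tag{10}$$

The same bound holds for every polynomial transform.

On i.i.d. data one may instead probe in every round and output a hypothesis drawn from the average of the $\pi_t$. Then (5) shows that $O(\lambda\ln s/\epsilon^2)$ one-bit examples give expected excess Jaccard loss at most $\epsilon$. Identifying a good predictor is thus almost as easy as with full labels. The next section shows that the cost of the probes cannot be avoided.

## 4 A Masked Bayes Face

Fix a transform $g$ of degree $d$. Choose $\sigma\in(0,1/8)$ so that the restriction of $g$ to $[4\sigma,1-4\sigma]$ also has degree $d$. This is possible because a continuous function that is polynomial on all such intervals is a polynomial.

For integers $k,\ell\ge1$, put $m=2k\ell$ and $n=m/\mu$. Use three disjoint groups of labels: an optional set $O$, a core $K$, and an outer set $Q$, with

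$$|O|=2m,\qquad|K|=n,\qquad|Q|=qn. \tag{11}$$

The integers $q$ and $1/\mu$ will depend only on $g$, with $\mu\le\sigma/3$. The number of labels is then $C_0k\ell$ for a constant $C_0$. Match each core label with its own partner in $Q$, and let $Q'$ be the set of partners.

Let $Y$ be a uniformly random subset of $O$. Independently, draw $\theta$ uniformly from $[0,1]$. Given $\theta$, form a set $N$ by choosing independently from each matched pair: take the core label with probability $\theta$, and its partner otherwise. The base law $p^0$ is the mixture of

$$A=K\cup Y,\qquad A=K\cup Q,\qquad A=N\cup Y$$

with weights proportional to $1,\alpha,\delta$. The first two components locate the Bayes face and the third carries the noise. Call a report *central* if

$$|K\setminus B|\le m,\qquad|B\cap Q|\le m,\qquad m/2\le|B\cap O|\le3m/2. \tag{12}$$

**Lemma 3 (Central reports).** *One can choose $q,\mu,\alpha,\delta$, a constant $c_0>0$ and an integer $\ell_0$, all depending only on $g$, so that the following holds for every $k\ge1$ and $\ell\ge\ell_0$. Under $p^0$, every noncentral report has expected score at least $c_0$ below the Bayes score.*

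*Proof.* Put $(u,v,w)=(|B\cap K|,|B\cap O|,|B\cap Q|)/n$. Up to a uniform error $O(n^{-1/2})$, the unnormalized score from the first two components is

$$F=g(D_1)+\alpha g(D_2),\qquad D_1=\frac{2u+v}{1+\mu+u+v+w},\qquad D_2=\frac{2(u+w)}{1+q+u+v+w}. \tag{13}$$

We make $(1,\mu,0)$ the unique maximizer of $F$ on $[0,1]\times[0,2\mu]\times[0,q]$.

Both $D_1$ and $D_2$ increase strictly in $u$, so a maximizer has $u=1$. There, $\partial_wD_1\le-2/(5+q)^2$ and $\partial_wD_2\le1$. Thus a maximizer has $w=0$ once $\alpha$ is small in terms of $g$ and $q$.

On the segment $u=1$, $w=0$, the derivative $\partial_vF$ has the sign of $\mu\Gamma(v)-\alpha$, where

$$\Gamma(v)=\frac{g'(D_1)\,(2+q+v)^2}{2g'(D_2)\,(2+\mu+v)^2}.$$

Differentiation gives

$$(\ln\Gamma)'\le\Big(\frac\mu4+\frac2{q^2}\Big)\max\Big|\frac{g''}{g'}\Big|+\frac2q-\frac25.$$

Choose $q$ large, then $\mu$ small, and set $\alpha=\mu\Gamma(\mu)$. Then $\Gamma$ is strictly decreasing, and $\alpha\to0$ as $\mu\to0$ with $q$ fixed. This gives the required unique maximizer.

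By compactness, $F$ is below its maximum by a fixed positive amount on the noncentral region. The third component changes each unnormalized score by at most $\delta$. Take $\delta$ small and $\ell_0$ large. □

Fix a Bayes report $B^0$ for $p^0$. It is central. Since $p^0$ is invariant under permutations of $O$, we may replace $B^0\cap O$ by any subset of $O$ of the same size and remain optimal.

Arrange $m$ of the optional labels into $k\ell$ pairs, grouped in $k$ blocks of $\ell$ pairs. Index the two labels of each pair by $\pm1$. For $x\in\{\pm1\}^{k\ell}$, let $B_x$ agree with $B^0$ outside $O$ and contain exactly the label $x_j$ from pair $j$. Complete it with a fixed set of $|B^0\cap O|-m/2$ unpaired optional labels, which exists by (12). Every $B_x$ is Bayes optimal under $p^0$.

Generate $Y$ as follows. Draw $y$ uniformly from $\{\pm1\}^{k\ell}$, and independently declare each pair *split* with probability $1/2$. A split pair $j$ contributes only its label $y_j$. An unsplit pair contributes both labels or neither, with equal probability. Unpaired labels are included by fair coins. Let $\Omega$ denote all these choices except $y$. It determines $|Y|$.

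We break the ties with a product of smoothed majorities. Write $y_S=\prod_{j\in S}y_j$, and use hats for Fourier coefficients in this basis. On $\{\pm1\}^\ell$, let $\psi(y)$ be the expected sign of the coordinate sum after each coordinate is flipped independently with probability $1/4$, with $\operatorname{sgn}0=0$. This function is odd, symmetric, nondecreasing and bounded by one. Moreover,

$$\psi_1:=\widehat\psi(\{1\})\ge\tfrac14\ell^{-1/2},\qquad|\widehat\psi(S)|\le2^{-|S|}\ell^{-1/2}. \tag{14}$$

Indeed, the degree-one coefficients of majority equal $\mathbb E|\sum_jy_j|/\ell\in[\frac12\ell^{-1/2},\ell^{-1/2}]$. They dominate the other coefficients in absolute value because the discrete derivatives of majority are nonnegative. The flips multiply the coefficient at $S$ by $2^{-|S|}$.

Let $\Psi(y)$ be the product of $\psi$ over the $k$ blocks, and let $\Psi_x(y)=\Psi((x_jy_j)_j)$. Then

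$$\widehat\Psi_x(S)=x_S\widehat\Psi(S),\qquad\widehat\Psi(S)^2\le4^{-|S|}\ell^{-k}\,\mathbf 1\{S\text{ meets every block}\}. \tag{15}$$

Put $\varrho=\frac12-3\sigma$ and $\vartheta=(\theta-\frac12)/\varrho$. A *window* is a function

$$\varphi(\theta)=\pm\vartheta^j(1-\vartheta^2)^{k+1}\,\mathbf 1\{|\vartheta|\le1\},\qquad j\in\{0,1,2,\dots\}.$$

For $0<\eta\le1/2$, define $p^x$ by giving $(\theta,y)$ the density $1+\eta\varphi(\theta)\Psi_x(y)$ in the third component of $p^0$. This changes the expected score of $B$ by $\eta\Delta_x(B)$, where

$$\Delta_x(B)=\frac{\delta}{1+\alpha+\delta}\,\mathbb E\big[\varphi(\theta)\Psi_x(y)S_g(A,B)\big]. \tag{16}$$

Here and in the next two lemmas, $\mathbb E$ refers to the unperturbed third component.

**Lemma 4 (Hidden gain).** *For each integer $1\le k\le d$, there are $a_k\in(0,1]$ and an integer $\ell_k\ge\ell_0$, depending only on $g$ and $k$, such that for every $\ell\ge\ell_k$ some window satisfies*

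$$\Delta_x(B_x)\ge a_k\ell^{-k/2}\quad\text{for all }x.$$

*For Jaccard one can take $a_k=c^k$ and $\ell_k=\ell_0$.*

*Proof.* By swapping labels within pairs, assume $x=(1,\dots,1)$. Condition on $\Omega,\theta,N$. Then $L=|A|+|B_x|$ is fixed, and $n\le L\le2C_0k\ell$. Let $e_l$ count the split pairs in block $l$, and let $\Sigma_l$ be the sum of their signs $y_j$. The intersection size is

$$i=i_0+\tfrac12(\Sigma_1+\dots+\Sigma_k),$$

where $i_0\ge0$ is its conditional mean.

For Jaccard, use $1+J=L\int_0^\infty e^{-\tau(L-i)}d\tau$. In block $l$, the conditional mean of $\psi$ given $\Sigma_l$ is odd and nondecreasing. Hence

$$\mathbb E_y[\psi\,e^{\tau\Sigma_l/2}]=\mathbb E_y[\psi\sinh(\tau\Sigma_l/2)]\ge\tfrac\tau2\,\mathbb E_y[\psi\,\Sigma_l]=\tfrac\tau2e_l\psi_1.$$

Multiply over blocks and integrate, using $\mathbb E\Psi=0$ and $e^{\tau i_0}\ge1$. This gives

$$\mathbb E_y[\Psi J]\ge k!\prod_{l=1}^k\frac{e_l\psi_1}{2L}.$$

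The $e_l$ are independent with mean $\ell/2$, and they are independent of $\theta$. The nonnegative window with $j=0$ has mean at least $\varrho(3/4)^{k+1}$. Therefore

$$\mathbb E[\varphi\Psi J]\ge\varrho(3/4)^{k+1}\,k!\Big(\frac{\psi_1}{8C_0k}\Big)^k\ge c^k\ell^{-k/2}.$$

For general $g$, fix $k$ and expand $g(2i/L)$ to order $k$ around $2i_0/L$. A monomial in $\Sigma_1,\dots,\Sigma_k$ that omits a block is orthogonal to $\Psi$. Thus

$$\mathbb E_y[\Psi S_g]=g^{(k)}(2i_0/L)\prod_{l=1}^k\frac{e_l\psi_1}{L}+O_k(\ell^{-(k+1)/2}).$$

Let $(u,v,w)$ be the normalized counts of $B_x$, and put $w'=|B_x\cap Q'|/n$. The law of large numbers gives, uniformly over windows and central counts,

$$\mathbb E[\varphi\Psi S_g]=\psi_1^k\left[\Big(\frac{\ell}{2\,\mathbb EL}\Big)^k\int_0^1\varphi(\theta)\,g^{(k)}(\bar D(\theta))\,d\theta+o(1)\right] \tag{17}$$

as $\ell\to\infty$, where

$$\bar D(\theta)=\frac{2\theta u+2(1-\theta)w'+v}{1+\mu+u+v+w}.$$

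By (12), $\bar D$ is an affine self-map of $[0,1]$ within $3\mu\le\sigma$ of the identity. For any such map, the image of $[3\sigma,1-3\sigma]$ contains $[4\sigma,1-4\sigma]$. Since $k\le d$, the function $g^{(k)}\circ\bar D$ is not identically zero on $[3\sigma,1-3\sigma]$. By density of polynomials, some window makes the integral in (17) positive.

These affine maps form a compact set. Finitely many windows therefore suffice, and the largest of their integrals has a uniform positive lower bound. Finally, $\ell/\mathbb EL\ge1/(2C_0k)$, so (14) and (17) prove the claim. □

Now give the learner extra information. Reveal the mixture component, and reveal all of $A$ in the first two components. In the third, reveal $\Omega$ and $|A\cap B|$, which determine the confusion matrix. Define

$$I_x(B)=\mathbb E\Big[\mathbb E\big[\varphi(\theta)\Psi_x(y)\,\big|\,\Omega,|A\cap B|\big]^2\Big]\in[0,1]. \tag{18}$$

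Since $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$, the observations under $p^0$ and $p^x$ have relative entropy at most $\eta^2I_x(B)$, with $p^0$ as the first argument.

**Lemma 5 (Masking).** *After increasing $\ell_0$ if necessary, the following holds for every $k\ge1$, every $\ell\ge\ell_0$, every window, and uniformly random $x$:*

$$\mathbb E_xI_x(B)\le\ell^{-k}\ \text{ for every }B,\qquad\mathbb E_xI_x(B)\le(C/\ell)^{2k}\ \text{ for central }B. \tag{19}$$

*Proof.* We prove both bounds conditional on $\Omega$. Let $E$ be the set of split pairs from which $B$ contains exactly one label. Let $U$ count the pairs $j\in E$ for which that label is $y_j$.

Among the matched pairs of $K$ and $Q'$, let $n_+$ count those from which $B$ contains only the core label. Let $n_-$ count those from which it contains only the partner. Up to a known constant, $|A\cap B|$ equals $X=U+V$. Given $\theta$, the variable $V$ is a sum of independent $\mathrm{Bin}(n_+,\theta)$ and $\mathrm{Bin}(n_-,1-\theta)$ variables.

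*Arbitrary reports.* Revealing $\theta,V,U$ can only increase $I_x$. By orthogonality of the $x_S$,

$$\mathbb E_xI_x(B)\le\sum_S\widehat\Psi(S)^2\,\mathbb E\big[\mathbb E[y_S\mid U]^2\big].$$

The inner mean vanishes unless $S\subseteq E$. For $S\subseteq E$ of size $j$, exchangeability writes it as a signed average of the $\binom{|E|}j$ characters of degree $j$ on $E$. Its squared norm is therefore $1/\binom{|E|}j$. By (15), the sum is at most $\ell^{-k}\sum_{j\ge1}4^{-j}\le\ell^{-k}$.

*Central reports: reduction to an $L^2$ bound.* Now $n_+-n_-=|B\cap K|-|B\cap Q'|\ge n/2$. Given $\theta$, the variable $X$ is a sum of at most $2n$ independent Bernoulli variables. Its mean $\bar X(\theta)$ is affine, with slope at least $n/2$. Put

$$P(j)=\Pr(X=j),\qquad H_x(j)=\mathbb E[\varphi\Psi_x\mathbf 1\{X=j\}],$$

so that $I_x(B)=\sum_jH_x(j)^2/P(j)$. Call $j$ *typical* if $\bar X(2\sigma)\le j\le\bar X(1-2\sigma)$.

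The window is supported on $[3\sigma,1-3\sigma]$, and $|H_x(j)|\le P(j)$. By Hoeffding's inequality, atypical values contribute at most $2e^{-\sigma^2n/4}$ to $I_x(B)$.

For typical $j$, let $X'$ be $X$ with one of its $n_+$ Bernoulli$(\theta)$ summands removed. The $n_-$ summands make a nonpositive contribution to the following derivative, so for $\theta\ge\sigma$,

$$\frac{d}{d\theta}\Pr(X\ge j\mid\theta)\le n_+\Pr(X'=j-1\mid\theta)\le\frac n\sigma\Pr(X=j\mid\theta).$$

Integrate over $[\sigma,1-\sigma]$. For large $\ell_0$, Hoeffding's inequality makes the integral of the left side at least $1/2$. Hence $P(j)\ge\sigma/(2n)$. Parseval's identity and independence now give

$$I_x(B)\le2e^{-\sigma^2n/4}+\frac{n}{\pi\sigma}\int_{-\pi}^{\pi}\big|\mathbb E[\Psi_xe^{\mathrm i\omega U}]\big|^2\,\big|\mathbb E[\varphi\,e^{\mathrm i\omega V}]\big|^2\,d\omega. \tag{20}$$

*The signal factor.* Let $\mathbf S$ contain each element of $E$ independently with probability $\sin^2(\omega/2)$. Expanding in characters gives

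$$\mathbb E_x\big|\mathbb E[\Psi_xe^{\mathrm i\omega U}]\big|^2=\mathbb E\,\widehat\Psi(\mathbf S)^2\le\ell^{-k}\big(\ell\sin^2(\omega/2)\big)^k\le\omega^{2k}, \tag{21}$$

because $\mathbf S$ must meet all $k$ blocks to contribute.

*The noise factor.* Put $t=e^{\mathrm i\omega}$. The factor is the integral of $\varphi G$ over $[\frac12-\varrho,\frac12+\varrho]$, where

$$G(\theta)=(1+\theta(t-1))^{n_+}(t+\theta(1-t))^{n_-}.$$

The integrand is a polynomial on this interval. Move the path to the semicircle $|\theta-\frac12|=\varrho$ on which $\omega\operatorname{Im}\theta\ge0$. On that circle,

$$|1+\theta(t-1)|^2=1-(\tfrac14-\varrho^2)|t-1|^2-2\operatorname{Im}\theta\,\sin\omega.$$

The same formula holds for $|t+\theta(1-t)|^2$ with the last sign reversed. Use $1+z\le e^z$, the inequalities $n_+\pm n_-\ge n/2$, and $|t-1|^2+|\sin\omega|\ge c|\omega|$. They give

$$|G(\theta)|\le e^{-cn|\omega||\operatorname{Im}\theta|}.$$

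On the same path, the polynomial defining $\varphi$ has modulus $(2|\operatorname{Im}\theta|/\varrho)^{k+1}$. Maximize the product over $|\operatorname{Im}\theta|$ and use $n\ge(k+1)\ell$. With the trivial bound $1$, this yields

$$\big|\mathbb E[\varphi\,e^{\mathrm i\omega V}]\big|\le\min\Big\{1,\Big(\frac{C}{\ell|\omega|}\Big)^{k+1}\Big\}. \tag{22}$$

By (21) and (22), the integral in (20) has mean at most $4(C/\ell)^{2k+1}$. Finally, $n/\ell\le C^k$ and $e^{-\sigma^2n/4}\le(C/\ell)^{2k}$. This proves the second bound in (19). □

**Proposition 6 (Cost of information).** *Let $k,\ell,M$ be integers with $1\le k\le d$, $\ell\ge\ell_k$ and $1\le M\le T$. If $s\ge C_0k\ell$, then*

$$R_g(s,T,6kM\ln s)\ge b_kT\min\Big\{\ell^{-k/2},\ (M/T)^{1/3},\ (\ell^kM/T)^{1/2}\Big\}. \tag{23}$$

*Here $b_k>0$ depends only on $g$ and $k$, and $b_k\ge c^k$ for Jaccard. For $M=1$, the same bound holds for $R_g(s,T)$.*

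*Proof.* Removing unused labels from a report neither lowers its score nor changes the enlarged observation. We may therefore ignore them.

Sample $s\ell^{4k}$ independent sign vectors. For each $B$, the average of $I_x(B)$ exceeds its mean by more than $\ell^{-2k}$ with probability at most $e^{-2s}$. A union bound over reports gives a multiset on which the two averages in (19) are at most $2\ell^{-k}$ and $(C_1/\ell)^{2k}$, for some constant $C_1\ge1$.

Add a copy of each vector with its first block negated. This negates $\Psi_x$ and $\Delta_x$, and preserves $I_x$. Call the resulting multiset $\mathcal V$.

First take one context and horizon $T_0$. Draw the outcome law from the prior that selects $p^0$ with probability $1/2$, and otherwise selects $p^x$ with $x$ uniform in $\mathcal V$. Set

$$\epsilon=\frac{a_k}{5C_1^k}\min\big\{\ell^{-k/2},\,T_0^{-1/3},\,(\ell^k/T_0)^{1/2}\big\},\qquad\eta=\frac{\epsilon\,\ell^{k/2}}{a_k}\le\frac12.$$

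Suppose the learner makes at least $\epsilon T_0$ noncentral reports in expectation under $p^0$. Then Lemma 3 gives average regret at least $c_0\epsilon T_0/2$.

Otherwise, let $\mathbb P_0$ and $\mathbb P_x$ be the laws of the whole transcript. The chain rule gives

$$\mathbb E_{x\in\mathcal V}\,\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\le\eta^2T_0\big(2\epsilon\ell^{-k}+(C_1/\ell)^{2k}\big)=\frac{2\epsilon^3T_0+C_1^{2k}\epsilon^2\ell^{-k}T_0}{a_k^2}\le\frac18.$$

By Pinsker's inequality, the average total variation distance is at most $1/4$. For each $B$, at least half of $\mathcal V$ has $\Delta_x(B)\le0$. Thus in each round, the event $\Delta_x(B_t)\le0$ has average $\mathbb P_x$-probability at least $1/4$.

On this event, $B_x$ beats $B_t$ by at least $\epsilon$ under $p^x$. This follows from Lemma 4 and the optimality of $B_x$ under $p^0$. Expected instantaneous regret against the Bayes report is never negative. In both cases, then, the average regret is at least $c\,\epsilon T_0$.

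Now use $M$ uniformly distributed contexts and put $T_0=\lfloor T/M\rfloor$. Draw their outcome laws independently from this prior. Select one Bayes report for each law in its support, and let $\mathcal H$ contain every assignment of these reports to contexts. The class contains a Bayes predictor, and

$$\ln|\mathcal H|\le M\ln(1+2s\ell^{4k})\le6kM\ln s.$$

Each context appears at least $T_0$ times with probability at least $1/2$, since a binomial variable reaches the floor of its mean with at least that probability. Given the context sequence, the other contexts can be simulated by internal randomness. The one-context bound therefore applies to the first $T_0$ visits. Summing over contexts and using $T/(2M)\le T_0\le T/M$ proves (23). □

We will mostly take $\ell=\ell_k\lceil(T/M)^{1/(3k)}\rceil$. Each term of the minimum in (23) is then at least $\ell^{-k}$. Hence

$$s\ge2C_0k\ell_k(T/M)^{1/(3k)}\quad\Longrightarrow\quad R_g(s,T,6kM\ln s)\ge\frac{b_k}{(2\ell_k)^k}\,M^{1/3}T^{2/3}. \tag{24}$$

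For $M=1$, this also bounds $R_g(s,T)$.

## 5 The Two-Thirds Rate

**Theorem 7 (Minimax regret of Jaccard).** *There are absolute constants $c,C>0$ and $0<c_1<c_2<1$ with the following property. Let $s\ge C$ and $1\le T/\lambda\le2^{cs}$. Let $k$ be the least positive integer with $(s/k)^{3k}\ge T/\lambda$, and suppose $\lambda\ge12k\ln s$. Then*

$$c_1^k\Big(\frac{\lambda}{\ln s}\Big)^{1/3}T^{2/3}\ \le\ R_{\mathrm{Jac}}(s,T,\lambda)\ \le\ C\,c_2^k\,(\lambda\ln s)^{1/3}T^{2/3}. \tag{25}$$

*In particular, if $T/\lambda\le s^\kappa$ for fixed $\kappa$, then $k$ is bounded and the two sides differ by a factor $O_\kappa((\ln s)^{2/3})$.*

*Proof.* Put $z=s/k$. By choosing $c$ small and $C$ large, we ensure that $k$ exists and that $z$ exceeds any prescribed absolute constant.

For the lower bound, take $M=\lfloor\lambda/(12k\ln s)\rfloor$. Then $1\le M\le T$ and

$$T/M\le24k(\ln s)\,z^{3k}\le z^{4k}.$$

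Apply (24) with $2k$ in place of $k$. Its hypothesis follows from $z\ge4C_0\ell_0z^{2/3}$. Its coefficient is at least a fixed positive constant to the power $k$, and $M\ge\lambda/(24k\ln s)$. This gives the left side of (25).

For $k\le3$, the upper bound is (10). For $k\ge4$, put $k'=\lfloor k/4\rfloor$ and $g_0(u)=\sum_{j=1}^{k'}(u/2)^j$. Lemma 1 estimates the remaining tail with second moment

$$v\le C(9/16)^{k'}\ln s.$$

For fixed $A$ and fixed $|B|\ge1$, the value $g_0(D(A,B))$ is a polynomial of degree at most $k'$ in the indicator vector of $B$. Using $z\ge16e$, the rank of $g_0\circ D$ is therefore at most

$$r=1+s\sum_{j\le k'}\binom sj\le2kz(4ez)^{k/4}\le2k\,2^{-k/2}z^{k-1}.$$

Minimality of $k$ gives $z^{k-1}\le(T/\lambda)^{1/3}$. Hence

$$\sqrt{r\lambda T}\le\sqrt{2k}\,2^{-k/4}\lambda^{1/3}T^{2/3}.$$

Proposition 2 gives the right side of (25). □

**Corollary 8 (Dice–Jaccard separation).** *Without contexts, for all $s\ge2$ and $T\ge1$,*

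$$R_{\mathrm{Dice}}(s,T)\le Cs^{3/2}\sqrt T,\qquad R_{\mathrm{Jac}}(s,T)\le C(s\ln s)^{1/3}T^{2/3}.$$

*For every fixed $\beta\in[1/2,2/3)$, as $s\to\infty$,*

$$\sup_{T\ge1}\frac{R_{\mathrm{Jac}}(s,T)}{T^\beta}=2^{\Theta(s)}. \tag{26}$$

*Proof.* Take $\lambda=s\ln2$. Grouping reports by size shows that the Dice matrix has rank at most $s^2+1$. Proposition 2 with $g_1=0$ gives the Dice bound, and (10) gives the Jaccard bound. Proposition 2 with $g_1=0$ and $r=2^s$ gives the upper bound in (26).

For the lower bound, take $M=1$ and $T=z^{3k}$ in (24), with $z$ an integer. There are absolute constants $c,C$ such that

$$R_{\mathrm{Jac}}(s,T)/T^\beta\ge(cz^{2-3\beta})^k\quad\text{whenever }s\ge Ckz.$$

Fix $z$ with $cz^{2-3\beta}\ge2$, and let $k=\lfloor s/(Cz)\rfloor$. □

Thus any improvement of the exponent $2/3$ raises the dependence on $s$ from sublinear to exponential.

## 6 A Dichotomy for Transforms of Dice

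**Theorem 9 (Polynomial dichotomy).** *Let $g$ be a transform of degree $d$.*

*(a) If $d<\infty$, then for $s\ge C$ and $C\ln s\le\lambda\le T$,*

$$R_g(s,T,\lambda)=\widetilde\Theta\Big(\min\big\{\lambda^{1/3}T^{2/3},\sqrt{s^d\lambda T}\big\}\Big). \tag{27}$$

*The notation hides constants depending on $g$ and fixed powers of $\ln s$ and $\ln(2T)$.*

*(b) If $d=\infty$, then for each $\kappa>0$ there are $c,C>0$, depending on $g$ and $\kappa$, such that for $s\ge C$,*

$$R_g(s,T,\lambda)\ge c\,(\lambda/\ln s)^{1/3}T^{2/3}\quad\text{if }C\ln s\le\lambda\le T\le\lambda s^\kappa,$$

*and $R_g(s,T)\ge cT^{2/3}$ if $T\le s^\kappa$.*

*Consequently, a bound $R_g(s,T)\le\mathrm{poly}(s)\,T^\beta$ holds for some $\beta<2/3$ if and only if $g$ is a polynomial. In that case it holds with $\beta=1/2$.*

*Proof.* (a) The first upper bound is (10) for polynomial transforms. For the second, group nonempty reports into ranges $2^l\le b<2^{l+1}$, and put $\bar b=3\cdot2^{l-1}$. With $a,b,i$ as in Lemma 1,

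$$D^j=\Big(\frac{2i}{a+\bar b}\Big)^j\sum_{p\ge0}\binom{-j}{p}\Big(\frac{b-\bar b}{a+\bar b}\Big)^p.$$

The ratio inside the series has modulus at most $1/3$, and the prefactor is at most $2^j$. Keeping $C\ln(2T)$ terms for each $j\le d$ approximates $S_g$ within $1/T$. Each term has rank at most $s^j$. Adding one coordinate for the empty report gives total rank at most $Cs^d\ln s\ln(2T)$. Apply Proposition 2 with $g_1=0$.

For the lower bound, take $k=d$ and $M=\lfloor\lambda/(6d\ln s)\rfloor$. If the hypothesis of (24) holds, the regret is at least $cM^{1/3}T^{2/3}$. Otherwise take $\ell=\lfloor s/(C_0d)\rfloor$, which is at least $\ell_d$ for large $s$. Then $\ell^d\le C(T/M)^{1/3}$, so the last term in (23) is the smallest up to a constant factor. The regret is at least $c\sqrt{s^dMT}$.

(b) Take $k=\lceil\kappa\rceil+1$. Use $M=\lfloor\lambda/(6k\ln s)\rfloor$ for the first claim and $M=1$ for the second. For large $s$ we have $T/M\le s^k$, so (24) applies.

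For the final assertion, suppose $d=\infty$. Taking $T=s^\kappa$ with arbitrarily large integer $\kappa$ rules out every bound $\mathrm{poly}(s)T^\beta$ with $\beta<2/3$. If $d<\infty$, grouping reports by size gives rank at most $1+s\sum_{j\le d}\binom sj$. Proposition 2 then gives $\mathrm{poly}(s)\sqrt T$. □

Theorem 7 and the case $d=1$ of (27) prove (2).

## 7 Related Work and Scope

**Dice, Jaccard and calibration.** Dewasurendra (2026) and Zhang (2026b) prove the exponential calibration bound with a factorially weighted law that ties all reports containing one label. We borrow the use of a large tied face. Our ties come from symmetry, which leaves room for the component that masks the feedback. The quadratic-rank representation of Dice is known (Waegeman et al., 2014; Zhang et al., 2020), and the Dice upper bound in Corollary 8 is its routine consequence. Zhang (2026b) uses MinHash features of fully observed outcomes for approximate calibration. At $\zeta=1$, the integral in (6) is the min-wise identity of Broder (1997) written with exponential clocks. Lemma 1 replaces observation of the hash value by a single group test.

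**Nonlinear combinatorial bandits.** Chen et al. (2021) study actions of fixed size $K$ among $N$ items, with Bernoulli rewards of mean $g(\sum_{i\in B}v_i)$. They prove regret $\widetilde\Theta(\min\{T,\sqrt{N^dT}\})$ for degree $d<K$, and $\Theta(\min\{T,\sqrt{N^KT}\})$ otherwise, with constants depending on $K$. The role of polynomial degree and its linearization by tensor features are theirs. Their conclusion that nonpolynomial rewards make the actions essentially independent fails for Jaccard, by (10). Here reports are unrestricted and scores are observed exactly, so the outcome law must supply both the effective action constraint and the observation noise.

**Other bandit ideas.** The algorithm combines exponential weights over policies (Auer et al., 2002), design-based exploration (Bubeck et al., 2012), and forced exploration. The trade-off between costly informative actions and cheap uninformative ones is the classical source of $T^{2/3}$ rates in partial monitoring (Cesa-Bianchi et al., 2006). Hao et al. (2020) use it for sparse linear bandits. Common noise across coordinates appears in the lower bounds of Cohen et al. (2017). Hiding a direction behind matching low-order moments is familiar from statistical-query lower bounds (Diakonikolas et al., 2017). Erez and Koren (2025) study list classification with additive rewards and separate feedback on each predicted label.

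The results are information-theoretic. The algorithm maintains one weight per hypothesis, and no running-time guarantee is claimed. The minimax statements take the worst class of a given size. For the particular class of all constant reports, the Jaccard bounds at polynomial horizons differ by a factor of order $(s\ln s)^{1/3}$. The constants $c_1,c_2$ in (25) are not matched. For a general nonpolynomial transform, we prove the two-thirds lower bound but do not determine whether the true exponent is larger.
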